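\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Win}{\textsc{Win}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Pf}{{\cal P}}
\newcommand{\mx}{\mathrm{max}}

\begin{document}

\title{A Trichotomy for the Quantum Advantage in Solving Multiplayer Game Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
We consider the quantum query complexity of backward induction on a known game tree whose $N$ leaves carry outcomes given by an oracle.
For two players with opposite interests a quadratic quantum speedup is known.
We determine for which strict preferences this speedup survives, and for which any speedup does.

Fix a finite set of at least two outcomes and any number of players with strict preferences over them.
We prove that the worst-case complexity over all trees is of one of three kinds.
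It is $N^{1/2+o(1)}$;
or it lies between $\Omega\left(N^{0.528}\right)$ and $O\left(N^{1-\varepsilon}\right)$, where $\varepsilon>0$ depends on the preferences;
or it is $\Theta(N)$, the same as classically.
All three kinds occur, and they are told apart in polynomial time by a directed graph on pairs of outcomes.

In particular, the complexity is linear for the cyclic payoffs used in Subtraction games with three or more players, and for some two-player preferences over six outcomes.
\end{abstract}

\section{Introduction}

\emph{Quantum algorithms for solving games} are best understood for two players with opposite interests.
A win-or-lose game tree with $N$ leaves is an AND-OR formula, and it can be evaluated with $O(\sqrt N)$ queries \cite{fgg2008,acrsz2010,r2011}.
Zero-sum games with more outcomes reduce to this case by binary search \cite{cgy2007}.

Another line of work deals with \emph{Subtraction games}, in which the legal moves between $n$ positions are given by an oracle.
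\cite{kks2019} solve the two-player games with $O\left(n^{1.5}\log n\right)$ queries, and the tight bound $\Theta\left(n^{1.5}\right)$ is reported in \cite{s2026}.
Kravchenko, Khadiev, Serov and Kapralov \cite{kksk2020} show that the advantage over classical algorithms persists for any number of players, and remark that their cyclic payoffs can be replaced by arbitrary strict preferences.
Their algorithm evaluates every position and speeds up only the choice of a move, so it saves nothing on a binary tree.
We ask whether the advantage on game trees also persists for arbitrary strict preferences.

The classical counterpart of this problem is known as $\mathrm{max}^n$ search \cite{li1986}, where only a limited form of alpha-beta pruning applies \cite{k1991,sk2000}.
The closest quantum result is the trichotomy for regular languages of Aaronson, Grier and Schaeffer \cite{ags2019}; see also \cite{ls2026} on semigroup products.
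It applies to trees that consist of one path with leaves attached, and it leaves no complexity between $\tilde\Theta(\sqrt N)$ and $\Theta(N)$.
Applying its algorithm path by path in a general tree loses a factor at each of up to $\log N$ levels.

We show that the answer depends on the preferences, and we classify all of them.
Put two tokens on different outcomes.
Allow any player to move the token it likes less to an outcome that it ranks strictly between the two.
This defines a directed graph on ordered pairs of outcomes.
For fixed strict preferences, in the worst case over known trees with $N$ leaves, we prove the following (Theorem~\ref{th:main}).
\begin{itemize}
\item If every strongly connected component of the graph is a product set $X\times Y$, then the quantum query complexity is $N^{1/2+o(1)}$.
\item If the tokens can exchange their places on some pair of outcomes, then it is $\Theta(N)$.
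\item In all remaining cases it is $\Omega\left(N^{\log_8 3}\right)$ and $O\left(N^{1-\varepsilon}\right)$ for some $\varepsilon>0$.
\end{itemize}
The last class has no analogue among regular languages.
For three outcomes the complexity is linear exactly when the preferences contain a Condorcet cycle, and the last class consists of a single set of four rankings, up to renaming.

We use several known ideas.
The recursions follow the quantum divide and conquer framework \cite{ckksw2022}.
The first algorithm uses the formula splitting of \cite{bce1995,bb1994} and a cascade of bits in the spirit of Krohn--Rhodes theory \cite{kr1965,bsw2012}.
The second one calls the algorithm of \cite{ags2019}.
The linear lower bound embeds parity, as in \cite{ags2019}, and the other lower bound iterates a small function, as in \cite{a2006}.

Section~\ref{sec:defs} gives the definitions and the main theorem.
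Sections~\ref{sec:swap}, \ref{sec:rect} and~\ref{sec:inter} treat the three classes, which we call swapping, rectangular and intermediate.

\section{Definitions}\label{sec:defs}

\subsection{Game Trees}

A \emph{profile} $\Pf$ consists of a set $O$ of $m\ge2$ \emph{outcomes} and of strict linear orders $\succ_1,\ldots,\succ_k$ on $O$, one for each of $k\ge1$ players.
We write $\mx_i$ for the maximum with respect to $\succ_i$.
A profile can be \emph{restricted} to any subset of the outcomes.
The profile is fixed throughout, and constants in asymptotic notation may depend on it.

A \emph{game tree} is a rooted tree in which each internal node has two children and is owned by a player.
Other conventions lead to the same problem.
A node with more children can be split into binary nodes with the same owner, and a cyclic order of turns can be enforced by inserting forced moves.
Neither operation changes the number of leaves.

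\subsection{Winning Function}

An input $x$ assigns an outcome $x_v$ to each leaf $v$.
The outcome of optimal play from a node $v$ is
$$
\Win(v)=\begin{cases}
x_v & \text{if $v$ is a leaf,}\\
\mx_i\big(\Win(v_1),\Win(v_2)\big) & \text{if $v$ has owner $i$ and children $v_1,v_2$.}
\end{cases}
$$
We call it the \emph{value} of $v$. To \emph{solve} a tree is to find the value of its root.

The maps $e_{i,c}:a\mapsto\mx_i(a,c)$ are called \emph{elementary}.
Let $M$ be the monoid of maps $O\to O$ that they generate.
Suppose that one leaf of a tree is declared a \emph{hole} and the other leaves are fixed.
Then the map from the outcome in the hole to the value of the root belongs to $M$.
Conversely, each element of $M$ is obtained in this way from a path with constant leaves attached.

\subsection{Properties of Profiles}

A \emph{pair} is an ordered pair of distinct outcomes.
The \emph{pair graph} has the arcs
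$$
(a,b)\to(a,c)\quad\text{and}\quad(b,a)\to(c,a)\qquad\text{whenever } a\succ_i c\succ_i b \text{ for some } i.
$$
Both arcs are realized by applying $e_{i,c}$ to the two entries.
An elementary map either fixes a pair, or moves it along an arc, or makes its entries equal.
Hence one pair reaches another in the graph iff some element of $M$ maps the former to the latter.

A \emph{component} is a strongly connected component of the pair graph.
If $K$ is a component, then so is $K^{-1}=\{(b,a):(a,b)\in K\}$.
If $K$ reaches $K^{-1}$, then by symmetry $K^{-1}$ reaches $K$, and they coincide.
Therefore
\begin{equation}\label{eq:return}
\text{a pair that is reachable from $K$ and reaches $K\cup K^{-1}$ lies in $K$.}
\end{equation}

We call a profile \emph{rectangular} if each component has the form $X\times Y$ with $X,Y\subseteq O$.
The sets $X$ and $Y$ are then disjoint.

We call a profile \emph{swapping} if some pair $(a,b)$ reaches $(b,a)$, that is, if $K=K^{-1}$ for some component $K$.
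A swapping profile is not rectangular.

All other profiles are called \emph{intermediate}.
The class of a profile can be found in time polynomial in $m$ and $k$ by computing the components.

\subsection{Computational Model}

The algorithm knows the profile and the tree.
It accesses the input through the unitary $\ket{v}\ket{z}\mapsto\ket{v}\ket{z+x_v \bmod m}$, where the outcomes are identified with residues.
Only queries are counted.
Let $Q(f)$ be the number of queries needed to compute $f$ with error at most $1/3$.
Let $Q_\Pf(N)$ be the maximal complexity of solving a tree with at most $N$ leaves.

A tree owned by one player computes OR when only two outcomes are used.
So for every profile the worst-case randomized complexity is $\Theta(N)$, and $Q_\Pf(N)=\Omega(\sqrt N)$ \cite{bbcmw2001}.

\begin{theorem}\label{th:main}
Let $\Pf$ be a fixed profile.
\begin{enumerate}
\item If $\Pf$ is rectangular, then $\Omega(\sqrt N)\le Q_\Pf(N)\le\sqrt N\cdot2^{O(\sqrt{\log N})}$.
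\item If $\Pf$ is intermediate, then $\Omega\left(N^{\log_83}\right)\le Q_\Pf(N)\le O\left(N^{1-\varepsilon}\right)$ for some $\varepsilon>0$ depending on $\Pf$. Here $\log_83>0.528$.
\item If $\Pf$ is swapping, then $Q_\Pf(N)=\Theta(N)$.
\end{enumerate}
\end{theorem}
This follows from Theorems~\ref{th:swap}--\ref{th:sublinear} below.

Our main tool is the general adversary bound.
For a function $f$ with finite input and output alphabets, $\Adv(f)$ is the least $C$ for which there are real vectors $u_{x,l},w_{x,l}$ with $\sum_l\|u_{x,l}\|^2\le C$ and $\sum_l\|w_{x,l}\|^2\le C$ for all $x$, and
\begin{equation}\label{eq:dual}
\sum_{l:\,x_l\ne y_l}\langle u_{x,l},w_{y,l}\rangle=1\qquad\text{whenever } f(x)\ne f(y).
\end{equation}
We rely on the following published results.
\begin{description}
\item[(A)] $Q(f)=\Theta(\Adv(f))$ \cite{r2011,lmrss2011}.
\item[(B)] Let $g$ be a Boolean function and $A$ a nonzero real symmetric matrix with $A_{xy}=0$ whenever $g(x)=g(y)$.
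Then $\Adv(g)\ge\|A\|/\max_l\|A_l\|$, where $A_l$ keeps only the entries with $x_l\ne y_l$.
Also, the composition of $g$ with copies of a Boolean function $f$ on disjoint variables satisfies $\Adv(g\circ f)\ge\Adv(g)\Adv(f)$ \cite{hls2007}.
\item[(C)] A finite monoid of maps is \emph{aperiodic} if none of its elements has a cycle of length at least $2$.
For a fixed aperiodic monoid, the product of $r$ elements given by an oracle can be found with $\sqrt r\,(\log r)^{O(1)}$ quantum queries \cite{ags2019}.
\end{description}

The next rules are standard \cite{lmrss2011,ckksw2022}.
We include their proofs because the exact constants in the first two matter to us.

\begin{lemma}\label{lem:rules}
For functions of a common input the following bounds hold.
\begin{enumerate}
\item If $f_1,f_2$ have Boolean values, then $\Adv(f_1\vee f_2)^2\le\Adv(f_1)^2+\Adv(f_2)^2$, and the same holds for $f_1\wedge f_2$.
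\item If $h(x)=g_{f(x)}(x)$, then $\Adv(h)\le2\Adv(f)+\max_s\Adv(g_s)$.
\item If $h(x)=F(g_1(x),\ldots,g_r(x))$, then $\Adv(h)\le2\Adv(F)\max_t\Adv(g_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Boolean values it is enough to give $u$ on the $1$-inputs and $w$ on the $0$-inputs, and the cost is the geometric mean of the costs of the two sides.
Scale the solution for $f_t$ to cost at most $1$ on $1$-inputs and at most $\Adv(f_t)^2$ on $0$-inputs.
In the direct sum, let a $1$-input of $f_1\vee f_2$ use only its first true function, and let a $0$-input use both.
This proves the first rule for $\vee$, and negation gives it for $\wedge$.

Tensoring $u_{x,l}$ with $(1,\mathbf e_{f(x)})$ and $w_{y,l}$ with $(1,-\mathbf e_{f(y)})$, where the $\mathbf e_s$ are orthonormal, doubles the cost and makes the sum in \eqref{eq:dual} vanish when $f(x)=f(y)$.
Call such a solution clean.
For the second rule take the direct sum of a clean solution for $f$ and of the solution for $g_{f(x)}$ tensored with $\mathbf e_{f(x)}$.
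For the third rule take the direct sum over $t$ of the $t$-th vector of the solution for $F$ tensored with a clean solution for $g_t$.
\qed
\end{proof}

\section{Swapping Profiles}\label{sec:swap}

\subsection{Query Complexity}

\begin{theorem}\label{th:swap}
If $\Pf$ is swapping, then $Q_\Pf(N)=\Omega(N)$.
\end{theorem}
\begin{proof}
Let $e_{i_1,c_1},\ldots,e_{i_s,c_s}$ realize a path from $(a,b)$ to $(b,a)$.
A \emph{block} is a path of $s$ nodes owned by $i_1,\ldots,i_s$ from the bottom up, each with one leaf attached.
If these leaves carry $c_1,\ldots,c_s$, the block exchanges $a$ and $b$.
If each leaf carries the worst outcome for the owner of its parent, the block acts as the identity.

Stack $n$ blocks above a leaf with outcome $a$, and let $n$ bits choose between the two assignments.
The value of the root gives the parity of the bits, which requires $\Omega(n)$ queries \cite{bbcmw2001}.
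The tree has $sn+1$ leaves, and each of them depends on at most one bit.
\qed
\end{proof}

\subsection{Examples}\label{sec:examples}

A profile is swapping whenever one of its restrictions is.

\paragraph{Cyclic payoffs.}
A \emph{Condorcet cycle} consists of three players with $1\succ2\succ3$, $2\succ3\succ1$ and $3\succ1\succ2$.
It gives the path $(1,3)\to(1,2)\to(3,2)\to(3,1)$.
In \cite{kksk2020} the outcome is the name $l_0$ of the loser, and player $l$ receives $(l-l_0)\bmod k$.
The rankings are then the cyclic shifts of $1\succ2\succ\cdots\succ k$, so they contain a Condorcet cycle for every $k\ge3$.

\paragraph{Two players.}
The rankings $1\succ2\succ3\succ4\succ5\succ6$ and $3\succ5\succ2\succ6\succ1\succ4$ give
$$(2,1)\to(2,6)\to(2,3)\to(5,3)\to(4,3)\to(1,3)\to(1,2).$$
Splitting the outcomes into groups of six shows that two independent uniformly random rankings form a swapping profile with probability tending to $1$ as $m$ grows.

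\paragraph{Single-peaked preferences.}
The rankings $2134$, $2341$, $4321$ and $3214$, listed from best to worst, are single-peaked on the axis $1,2,3,4$.
They give $(2,3)\to(2,1)\to(2,4)\to(3,4)\to(3,2)$.

\section{Rectangular Profiles}\label{sec:rect}

Two opposite rankings form a rectangular profile, because every arc brings the entries closer and so every component is a single pair.
More generally, every \emph{group-separable} profile is rectangular.
Here the outcomes are split recursively into two groups, and at each split every player ranks one group wholly above the other.
The pairs of a component are all separated by the same split.
The moves of one entry within its group do not depend on the other entry, so the component is a product.

\subsection{Concept of Solution}

Let $\Pf$ be rectangular.
Choose one component from each couple $\{K,K^{-1}\}$, and call them $K_j=X_j\times Y_j$ for $1\le j\le J$.
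By \eqref{eq:return} they can be numbered so that $K_s\cup K_s^{-1}$ reaches $K_j\cup K_j^{-1}$ only if $s\le j$.

We describe the value of each node $v$ by bits $b_1(v),\ldots,b_J(v)$.
The bit $b_j(v)=1$ is meant to rule out $Y_j$, and $b_j(v)=0$ is meant to rule out $X_j$.
The outcomes that survive the first $j-1$ bits form the set
$$
S_j(v)=O\setminus\Big(\bigcup_{s<j:\;b_s(v)=1}Y_s\ \cup\bigcup_{s<j:\;b_s(v)=0}X_s\Big).
$$
For a leaf put $b_j(v)=1$ iff $x_v\in X_j$.
For a node with owner $i$ and children $v_1,v_2$ put
\begin{equation}\label{eq:gate}
b_j(v)=\bigvee_{\substack{a_1\in S_j(v_1),\ a_2\in S_j(v_2)\\ \mx_i(a_1,a_2)\in X_j}}\quad\bigwedge_{t:\;a_t\in X_j}b_j(v_t).
\end{equation}
Once the first $j-1$ bits of both children are fixed, \eqref{eq:gate} is a monotone function of $b_j(v_1)$ and $b_j(v_2)$.
So it is a constant, one of its arguments, their AND or their OR.

\begin{lemma}\label{lem:bits}
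If $\Win(v)\in X_j$, then $b_j(v)=1$. If $\Win(v)\in Y_j$, then $b_j(v)=0$.
Consequently $S_{J+1}(v)=\{\Win(v)\}$.
\end{lemma}
\begin{proof}
We use induction on the tree, the case of a leaf being clear.
Let $c_t=\Win(v_t)$. By the induction hypothesis $c_t\in S_j(v_t)$.
If $\Win(v)\in X_j$, then the term of \eqref{eq:gate} with $a_t=c_t$ is true.

Suppose that $c=\mx_i(c_1,c_2)\in Y_j$, and consider any term, with $a=\mx_i(a_1,a_2)\in X_j$.
If $a\succ_ic$, choose $t$ with $a_t=a$; then $a_t\succ_ic\succeq_ic_t$.
Otherwise choose $t$ with $c_t=c$; then $c_t\succ_ia\succeq_ia_t$.
In both cases $(a_t,c_t)$ is a pair that reaches $(a,c)\in K_j$.

This pair is not in $K_s\cup K_s^{-1}$ with $s<j$, since both its entries lie in $S_j(v_t)$, which misses $X_s$ or $Y_s$.
It is not in $K_j^{-1}$, since the profile is not swapping.
So it lies in $K_j$.
Then $a_t\in X_j$ and $c_t\in Y_j$, whence $b_j(v_t)=0$ and the term is false.

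Finally, $S_{J+1}(v)$ contains $\Win(v)$ and does not contain both entries of any pair.
\qed
\end{proof}

\subsection{Quantum Algorithm}

For the recursion we also allow \emph{constant leaves}, which carry an arbitrary known string of $J$ bits.
The \emph{size} of a tree counts only its input leaves.
Fix $0<\delta\le1$ and put $\lambda=1+2^{1/(2\delta)}$.

Algorithm~\ref{alg:rect} expresses the bit $b_j$ of the root through simpler functions.
Its steps are combined by Lemma~\ref{lem:rules}, and (A) is applied only once, to the result.

\begin{algorithm}
\caption{Computing the bit $b_j$ of the root of a tree $T$ of size $N\ge2$}\label{alg:rect}
\begin{algorithmic}
\State $v\gets$ a lowest node whose subtree has size greater than $(1-1/\lambda)N$
\State find the first $j-1$ bits of its children $v_1,v_2$
\State $\beta\gets$ the first $j-1$ bits of $v$; \ $G\gets$ the gate \eqref{eq:gate} at $v$ \Comment{no queries}
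\For{$z=0,1$}
  \State $T_z\gets T$ with the subtree of $v$ replaced by the constant leaf $(\beta,z,0,\ldots,0)$
\EndFor
\State \Return $b_j(\text{root of }T_0)\vee\big(b_j(\text{root of }T_1)\wedge G(b_j(v_1),b_j(v_2))\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:rect}
If $\Pf$ is rectangular, then $Q_\Pf(N)\le\sqrt N\cdot2^{O(\sqrt{\log N})}$.
\end{theorem}
\begin{proof}
Since $\lambda\ge2$ and $N\ge2$, the node $v$ is internal.
The first $j-1$ bits of all remaining nodes are the same in $T$, $T_0$ and $T_1$.
So the $j$-th bit of the root is a monotone function of the $j$-th bit of $v$, and the returned expression is correct.

Put $D=8\lambda/\delta$.
We show by induction on $j$, and then on $N$, that the $j$-th bit of the root has adversary bound at most $D^jN^{1/2+\delta}$.
This is clear for $N\le1$.

Let $N_1,N_2\le(1-1/\lambda)N$ be the sizes of the subtrees of $v_1,v_2$, and let $N_0<N/\lambda$ be the size of $T_0$ and $T_1$.
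We have $N_0+N_1+N_2=N$, and the choice of $\lambda$ gives $2\lambda^{-2\delta}=(1-1/\lambda)^{2\delta}$.
Hence
$$
2N_0^{1+2\delta}+N_1^{1+2\delta}+N_2^{1+2\delta}\le(1-1/\lambda)^{2\delta}N^{1+2\delta}.
$$
For fixed $\beta$ and $G$, the returned expression is an AND-OR formula that reads each of its four arguments at most once.
By the first rule of Lemma~\ref{lem:rules}, its adversary bound is at most
$$(1-1/\lambda)^{\delta}D^jN^{1/2+\delta}\le(1-\delta/\lambda)D^jN^{1/2+\delta}.$$
Now apply the second rule to each of the $2(j-1)$ bits found beforehand.
This adds at most
$$4\sum_{s<j}D^sN^{1/2+\delta}\le8D^{j-1}N^{1/2+\delta}=(\delta/\lambda)D^jN^{1/2+\delta},$$
which completes the induction.

By Lemma~\ref{lem:bits} the $J$ bits of the root determine its value.
By the second rule again, the value has adversary bound at most $4D^JN^{1/2+\delta}$.
It remains to take $\delta=1/\sqrt{\log_2N}$ and to apply (A).
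\qed
\end{proof}

\section{Intermediate Profiles}\label{sec:inter}

\subsection{Structure of Components}

We call a component \emph{closed} if no arc leaves it and every outcome occurs in one of its pairs.
The first lemma turns any component into a closed one.

\begin{lemma}\label{lem:closed}
Let $K$ be a component, and let $V$ be the set of outcomes that occur in it.
There are a set $V'\subseteq V$ and a map $\rho:V\to V'$ such that
$K'=\{(\rho(a),\rho(b)):(a,b)\in K\}$
is a closed component of the profile restricted to $V'$.
If all pairs of $K'$ have the same first entry, or all have the same second entry, then $K$ is a product set.
\end{lemma}
\begin{proof}
Restrict the profile to $V$; then $K$ remains a component.
Call outcomes $a,b$ \emph{far} if $(a,b)$ is a pair that reaches $K\cup K^{-1}$, and \emph{near} otherwise.

Nearness is reflexive and symmetric.
To see that it is transitive, let $a,b$ be far and let $s\in V$.
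Take a path from $(a,b)$ to a pair of $K\cup K^{-1}$ that contains $s$.
Apply the elementary maps realizing its arcs to $a$, $b$ and $s$.
Each of these maps either fixes $s$ or sends it to an entry of the new pair.
So the image of $s$ stays at $s$ until it meets the image of $a$ or $b$.
The last pair contains $s$, so they do meet.
If $s$ meets $a$, then $s$ is far from $b$, and if $s$ meets $b$, then $s$ is far from $a$.
Thus nearness is an equivalence relation.

If $a\succ_ic\succ_ib$ and $a,b$ are near, then $(a,b)\to(a,c)$ shows that $a,c$ are near.
So each class is an interval in every ranking.
Let $V'$ consist of one representative of each class, and let $\rho$ give the representative.

The entries of a pair in $K$ are far, so $K'$ consists of pairs, and it covers $V'$.
An arc within $K$ is mapped by $\rho$ to an arc or to a single pair, so $K'$ is strongly connected.
Next let $(a,b)\in K$, and let $c\in V'$ satisfy $\rho(a)\succ_ic\succ_i\rho(b)$.
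Then $a\succ_ic\succ_ib$, and $a,c$ are far.
By \eqref{eq:return} we get $(a,c)\in K$, and so $(\rho(a),c)\in K'$.
Arcs that change the first entry are treated in the same way.
Hence $K'$ is closed.

For the last claim, suppose by symmetry that the first entries of $K$ lie in one class $X$.
Then $K\subseteq X\times Y$ with $Y=V\setminus X$.
Given $a\in X$ and $b'\in Y$, choose a path in $K$ from some $(a,b)$ to some $(a',b')$.
An arc of this path that changes the second entry comes from a relation $a''\succ_ic\succ_ib''$ with $a''\in X$ and $c\notin X$.
As $X$ is an interval, also $a\succ_ic$.
So all the changes of the second entry can be made with the first entry kept at $a$.
Thus $(a,b')$ is reachable from $K$. Its entries are far, so it lies in $K$ by \eqref{eq:return}.
\qed
\end{proof}

The \emph{graph of} a closed component $K$ is the undirected graph on the outcomes with an edge $ab$ for each $(a,b)\in K$.
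A triangle of this graph is \emph{twisted} if one of its vertices is the best of the three for one player and the middle one for another.

\begin{lemma}\label{lem:triangle}
Let $K$ be a closed component whose graph has no twisted triangle.
Then all pairs of $K$ have the same first entry, or all have the same second entry.
\end{lemma}
\begin{proof}
We use three properties of the graph.
\begin{enumerate}
\item[(i)] If $ab$ is an edge and $a\succ_ic\succ_ib$, then $ac$ is an edge. We say that $ab$ \emph{slides} to $ac$.
\item[(ii)] Any edge can be turned into any other by a sequence of slides.
\item[(iii)] If a player ranks two neighbors of a vertex above that vertex, then they are adjacent.
\end{enumerate}
The first two hold because $K$ is closed and strongly connected, and the third follows from the first.

\medskip\noindent\emph{Step 1.}
Fix a vertex $p$ and a player $i$.
Consider the subgraph induced on the neighbors of $p$ that $i$ ranks below $p$.
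Let $R$ be a connected component of this subgraph that has an edge.
We claim that
\begin{enumerate}
\item[(a)] some player ranks $p$ below all of $R$, and
\item[(b)] some $r\in R$ has a neighbor $c$ such that $r\succ_ic$ and $c$ is not adjacent to $p$.
\end{enumerate}

Each edge of $R$ forms a triangle with $p$ in which $p$ is best for $i$.
So no player ranks $p$ between the ends of such an edge.
As $R$ is connected, each player ranks $p$ either above all of $R$ or below all of $R$.
The edges at $p$ are not inside $R$, so by (ii) some edge $rr'$ of $R$ slides to an edge $rc$ with $c\notin R$.
Say $r\succ_jc\succ_jr'$; in particular $c\ne p$.

Suppose that $c$ is adjacent to $p$.
Since $c\notin R$, we have $c\succ_ip\succ_ir$.
If $j$ ranks $p$ above $R$, then in the triangle $prc$ the vertex $p$ is best for $j$ and middle for $i$.
Otherwise $r\succ_jc\succ_jp$, and $c$ is best for $i$ and middle for $j$.
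In both cases the triangle is twisted.
So $c$ is not adjacent to $p$.
By (i) applied to the edge $pr'$, player $j$ does not rank $p$ above $R$, which gives (a).
By (iii) we have $r\succ_ic$, which gives (b).

\medskip\noindent\emph{Step 2. In each triangle the middle vertex is the same for all players.}
Let $p\succ_iq\succ_is$ be a triangle.
By (a), some player ranks $p$ last among the three.
That player cannot rank $q$ first, and so ranks $s$ first.
Now each of $p$ and $s$ is best for some player, so neither is ever in the middle.

We call an edge \emph{wide} if it joins the two non-middle vertices of a triangle.

\medskip\noindent\emph{Step 3. There are no triangles.}
Otherwise a wide edge exists.
An edge whose ends are as close as possible in the ranking of player $1$ is not wide.
By (ii), some edge $pw$ that is not wide slides to a wide edge $ps$.
Let $i$ be the player of this slide, and let $q$ be the middle vertex of a triangle $pqs$.
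Then $p\succ_iq\succ_is\succ_iw$.

Let $Z$ be the set of outcomes that $i$ ranks strictly between $p$ and $w$.
By (i) they are all adjacent to $p$.
None of them is adjacent to $w$, as $pw$ is not wide.
By (i), none is adjacent to an outcome that $i$ ranks below $w$ either.
So the component $R$ of Step~1 that contains $q$ and $s$ lies in $Z$.
For the same reason every neighbor $c$ of a vertex $r\in R$ with $r\succ_ic$ lies in $Z$, and is adjacent to $p$.
This contradicts (b).

\medskip\noindent\emph{Step 4. The graph is a star.}
By (iii) and Step~3, in each ranking every vertex has at most one neighbor above it.
So there are no cycles, and by (ii) the graph is a tree.

Suppose that it contains a path $a,b,c,d$.
The edge $bc$ separates the edges on the side of $b$ from those on the side of $c$.
By (ii), some edge $ba'$ on the side of $b$ slides to $bc$, say $b\succ_ic\succ_ia'$.
Then $c\succ_id$, because $c$ already has the neighbor $b$ above it.
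If $d\succ_ia'$, then $ba'$ slides to $bd$. Otherwise $cd$ slides to $ca'$.
Both cases produce a triangle.

So the graph is a star.
An arc within $K$ keeps in place the common vertex of two different edges, which is the center.
Therefore the center occupies the same position in all pairs of $K$.
\qed
\end{proof}

\begin{lemma}\label{lem:aperiodic}
If $\Pf$ is not swapping, then $M$ is aperiodic.
\end{lemma}
\begin{proof}
Suppose that an element of $M$ has a cycle $a_0,\ldots,a_{p-1}$ with $p\ge2$.
Then the pairs $(a_t,a_{t+1\bmod p})$ lie in one component $K$.
Take $K'$ from Lemma~\ref{lem:closed}, and view it as a loopless directed graph on $V'$.
It has a closed walk, so it has a shortest directed cycle.

Suppose that this cycle has length at least $3$.
Let $b$ be its worst vertex for player $1$, with predecessor $a$ and successor $c$.
If $a\succ_1c$, then $(a,b)\to(a,c)$, and otherwise $(b,c)\to(a,c)$.
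As $K'$ is closed, $(a,c)\in K'$, which gives a shorter cycle.

So $K'$ contains some $(a,b)$ together with $(b,a)$.
Then the restriction of $\Pf$ to $V'$ is swapping, and so is $\Pf$.
\qed
\end{proof}

\subsection{Lower Bound}

\begin{lemma}\label{lem:gadget}
The function $g(z,y,y')=\mathrm{MAJ}\left(z,\;y_1\vee y_2\vee y_3,\;y'_1\vee y'_2\vee y'_3\right)$ of seven bits has $\Adv(g)\ge3$.
\end{lemma}
\begin{proof}
Let $\sigma,\tau$ range over the three strings of length $3$ and Hamming weight $1$.
Give weight $6$ to the input $(1,0,0)$.
Give weight $3$ to the inputs $(z,\sigma,0)$ and $(z,0,\tau)$ for $z=0,1$, and weight $2$ to the inputs $(0,\sigma,\tau)$.
Join two of these inputs if they differ in one bit; the values of $g$ on them are then different.

The neighbors of $(1,0,0)$, $(1,\sigma,0)$, $(0,\sigma,0)$ and $(0,\sigma,\tau)$ have total weights $6\cdot3$, $6+3$, $3+3\cdot2$ and $3+3$ respectively.
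So the weights form an eigenvector of the adjacency matrix $A$ with eigenvalue $3$.
Each $A_l$ is the matrix of a matching and has norm $1$. Now apply (B).
\qed
\end{proof}

\begin{theorem}\label{th:gap}
If $\Pf$ is not rectangular, then $Q_\Pf(N)=\Omega\left(N^{\log_83}\right)$.
The bound holds already for trees of depth $O(\log N)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:closed} and~\ref{lem:triangle}, some restriction of $\Pf$ has a closed component with a twisted triangle $abc$.
Say $b\succ_ja\succ_jc$ and $a\succ_ip\succ_iq$, where $\{p,q\}=\{b,c\}$.
The three edges come from one component.
So there are $\varphi,\psi\in M$ that map the set $\{a,p\}$ onto $\{a,q\}$ and onto $\{b,c\}$ respectively.

For $\eta_t,\eta'_t\in\{a,q\}$ and $\zeta\in\{b,c\}$ consider the tree
\begin{equation}\label{eq:gadget}
\mx_i\Big(p,\ \mx_j\big(\mx_i(\eta_1,\eta_2,\eta_3,\zeta),\ \mx_i(\eta'_1,\eta'_2,\eta'_3,\zeta)\big)\Big).
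\end{equation}
Each innermost maximum is $a$ if one of its arguments is $a$, and is $\zeta$ otherwise.
If $\zeta=c$, player $j$ obtains $a$ iff at least one of the two is $a$.
If $\zeta=b$, player $j$ obtains $a$ iff both are.
The outer node keeps $a$ and turns $\zeta$ into $p$.
So \eqref{eq:gadget} takes values in $\{a,p\}$.
It equals $a$ iff $g=1$ on the bits $z=[\zeta=c]$, $y_t=[\eta_t=a]$, $y'_t=[\eta'_t=a]$.

Let $T_0$ be one leaf whose outcome is $a$ or $p$ according to a Boolean variable.
Obtain $T_{h+1}$ from \eqref{eq:gadget} by substituting $\varphi(T_h)$ for each $\eta_t$ and $\eta'_t$, and $\psi(T_h)$ for both occurrences of $\zeta$.
Here $\varphi$ and $\psi$ are realized by paths with constant leaves.
The two copies for $\zeta$ use the same variables, and otherwise the copies use disjoint variables.

The tree $T_h$ has $O(8^h)$ leaves and depth $O(h)$, and each leaf depends on at most one variable.
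Its value encodes the $h$-fold composition of a fixed function, namely $g$ with some inputs possibly negated.
Negations do not change the adversary bound.
By Lemma~\ref{lem:gadget}, (B) and (A), solving $T_h$ takes $\Omega(3^h)$ queries.
\qed
\end{proof}

\subsection{Quantum Algorithm}

Let $\Pf$ be a profile that is not swapping.
By Lemma~\ref{lem:aperiodic} and (C), a long path with leaves attached admits a large saving.
A balanced tree has no long path with side subtrees of equal size.
We create one by evaluating most of the tree first, and leaving only $r$ small parts that are arranged along one path.

A \emph{piece} is a game tree with at most one hole.
Its \emph{size} is the number of its other leaves.
Its \emph{output} is the value of the root if there is no hole, and the corresponding element of $M$ otherwise.

\begin{lemma}\label{lem:pieces}
Let $R=2^{r+2}$, and let $T$ be a piece of size $N\ge R$.
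The input leaves of $T$ can be partitioned among at most $5R$ pieces of size at most $2N/R$, and $r$ pieces of size at least $N/(10R)$ can be selected among them, with the following property.
Given the outputs of the unselected pieces and the outcome in the hole of $T$, the value of $T$ is given by a product of $r$ maps.
Each of these maps is constant or lies in $M$, and is determined by the output of one selected piece.
\end{lemma}
\begin{proof}
Put $s=N/R$.
Call a node \emph{heavy} if its subtree contains the hole or more than $s$ input leaves, and \emph{light} otherwise.
The heavy nodes form a rooted tree $H$ with at most $R$ leaves.
The nodes with exactly one heavy child form fewer than $2R$ maximal chains.

Cut each chain greedily into segments whose light subtrees have total size at most $2s$, and more than $s$ for all segments but the last.
A segment together with its light subtrees is a piece with a hole, and there are at most $3R$ of them.
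Each leaf of $H$ other than the hole has two light children, which give at most $2R$ more pieces.
Contracting the pieces leaves a \emph{skeleton} tree.
Its unary nodes are the segments, its binary nodes are nodes of $T$, and its leaves are the other pieces and the hole.

Call a piece \emph{large} if its size is at least $s/10$.
The other pieces have total size at most $N/2$, so there are at least $R/4=2^r$ large ones.
Walk from the root of the skeleton to a leaf.
At a binary node, go to a child whose subtree has at least as many large pieces as the other, and select one large piece in the other subtree if there is any.
Also select every large piece on the path itself.
The number $n$ of large pieces ahead decreases only at a selection, and then at least $\lfloor n/2\rfloor$ remain.
So at least $r$ pieces are selected, and we keep the first $r$.

The value of $T$ is given by the product of the maps at the nodes of the path, where the final leaf counts as a constant map.
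Each factor is either known or determined by one selected piece, and each selected piece affects one factor.
Absorb the known factors into their neighbors.
\qed
\end{proof}

\begin{algorithm}
\caption{Computing the output of a piece $T$ of size $N$}\label{alg:sublinear}
\begin{algorithmic}
\If{$N<R$}
  \State read all the leaves and \Return the output
\EndIf
\State partition $T$ and select $r$ pieces as in Lemma~\ref{lem:pieces} \Comment{no queries}
\For{each unselected piece}
  \State compute its output recursively
\EndFor
\For{each outcome in the hole of $T$ (once, if there is no hole)}
  \State compute the product of the $r$ maps by (C), using the selected pieces as oracles
\EndFor
\State \Return the output of $T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sublinear}
If $\Pf$ is not swapping, then $Q_\Pf(N)=O\left(N^{1-\varepsilon}\right)$ for some $\varepsilon>0$ depending on $\Pf$.
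\end{theorem}
\begin{proof}
We need a cost measure that adds up over the unselected pieces without any loss.
A \emph{plan} is a finite decision tree whose nodes ask for the values of arbitrary functions $g$ of the input, at price $\Adv(g)$.
Let $L(f)$ be the infimum, over the plans that compute $f$, of the maximal total price of a branch.
Costs add up when plans are run one after another.
Repeated use of the second rule of Lemma~\ref{lem:rules} gives $\Adv(f)\le2L(f)$.

Let $\ell(N)$ be the maximum of $L$ over the outputs of pieces of size at most $N$.
Reading all the leaves gives $\ell(N)\le N$.

We read Algorithm~\ref{alg:sublinear} as a plan in which the whole second loop is a single question.
By Lemma~\ref{lem:aperiodic} the monoid $M$ is aperiodic, and it remains so after the constant maps are added.
Fix the outputs of the unselected pieces, and regard the output of $T$ as a function $F$ of the outputs of the selected ones.
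It consists of at most $m$ products.
So by (C) and (A) we have $\Adv(F)\le r^{2/3}$ for all large $r$.
By the third rule of Lemma~\ref{lem:rules}, the last question has price at most $4r^{2/3}\ell(2N/R)$.
Hence the plan for $T$ costs at most
$$
\sum_t\ell(N_t)+4r^{2/3}\,\ell(2N/R),\qquad\text{where}\quad\sum_tN_t\le\Big(1-\frac r{10R}\Big)N
$$
and the sums run over the at most $5R$ unselected pieces, of sizes $N_t$.

We prove $\ell(N)\le RN^\alpha$ by induction, for a suitable $0<\alpha<1$.
This holds for $N<R$.
By concavity, the induction step goes through provided that
$$
(5R)^{1-\alpha}\Big(1-\frac r{10R}\Big)^{\alpha}+4r^{2/3}\Big(\frac2R\Big)^{\alpha}\le1.
$$
At $\alpha=1$ the left side equals $1-\left(r/10-8r^{2/3}\right)/R$.
Fix a large $r$ for which this is less than $1$.
By continuity the inequality then holds for some $\alpha=1-\varepsilon<1$.
So the value of a tree with $N$ leaves has adversary bound at most $2RN^{1-\varepsilon}$, and (A) completes the proof.
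\qed
\end{proof}

This proves Theorem~\ref{th:main}.
The case of three outcomes shows that the intermediate class is not empty.

\begin{corollary}
A profile with three outcomes is swapping iff it contains a Condorcet cycle.
It is intermediate iff its set of rankings is $\{abc,acb,cab,cba\}$ for some naming of the outcomes.
Otherwise it is rectangular.
\end{corollary}
\begin{proof}
Pass to the three unordered pairs.
A ranking $a\succ b\succ c$ contributes the single arc $\{a,c\}\to\{a,b\}$, and the six rankings correspond to the six possible arcs.

If the resulting graph is not strongly connected, then each component of the pair graph consists of one pair, or of two pairs with a common entry in the same position.
So the profile is rectangular.
A directed triangle is a Condorcet cycle, which is swapping by Section~\ref{sec:examples}.
The only strongly connected graph on three vertices without a directed triangle is a path with arcs in both directions.
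It corresponds to the four listed rankings.
Their components are $\{(a,b),(a,c),(b,c)\}$ and its reverse, so this profile is intermediate.
\qed
\end{proof}

\section{Conclusion}

We classified all fixed profiles of strict preferences by the quantum query complexity of their hardest game trees.
The nearly quadratic speedup holds exactly for rectangular profiles, and a polynomial speedup holds exactly for the profiles that are not swapping.
No profile has an exponent strictly between $1/2$ and $\log_83$.
For the payoffs of \cite{kksk2020} the picture on trees differs from the one on Subtraction games: a third player removes the asymptotic advantage in the worst case.

We did not determine the exact exponent of any intermediate profile, and the $\varepsilon$ given by our proof is very small.
It is open whether these exponents can approach $1$ as the number of outcomes grows.
It is also open whether $O(\sqrt N)$ queries suffice for every rectangular profile, and whether our algorithms can be implemented with running time close to their query complexity.

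\end{document}
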